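# SPARSE SIR WITH FEW OR NO RESPONSES: OPTIMAL RATES AND ADAPTIVE ESTIMATION

Claude

*Autonomous unpublished manuscript*

When the predictor is normal within each slice, its marginal law already determines the central subspace, so sliced inverse regression (SIR) could in principle dispense with the response. We determine what this costs. Suppose that $H$ slices share an unknown covariance matrix, that the central subspace has dimension $d$ and involves $s$ of the $p$ predictors, and that the nonzero SIR eigenvalues are of order $\lambda$. With $n$ complete observations and $N$ observations lacking the response, the minimax rate is $s\log(ep/s)/(n\lambda+N\lambda^q)$. If $H=td+r$ with $0\le r<d$, then $q$ equals $2t$, $2t+1$ or $2t+2$ according as $r=0$, $1\le r\le t$ or $r>t$. This is the exact order of the cumulants needed to recover the subspace. It replaces the known order $2H$, which is sharp only for $d=1$. We also give an adaptive polynomial-time estimator, together with a low-degree lower bound that matches its sample size requirement up to logarithmic factors when $s\le\sqrt p$.

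*Key words and phrases.* Sliced inverse regression, unlabeled data, Gaussian mixture, cubature, sparsity.

## 1. Introduction

Sufficient dimension reduction looks for the smallest subspace $\mathcal S\subseteq\mathbb R^p$ such that a response $Y$ is independent of the predictor $X$ given $P_{\mathcal S}X$. This is the central subspace $\mathcal S_{Y|X}$. SIR (Li (1991)) estimates it from the means of $X$ within slices of the response.

For sparse directions, SIR now has a well-developed decision theory; see Lin, Zhao and Liu (2019), Lin et al. (2021) and Huang, Tian and Lin (2023). The lower bounds in that theory take $X$ to be marginally normal, so that predictors without responses say nothing about $\mathcal S_{Y|X}$.

Tan, Shi and Yu (2020) work in a different probability space. Following Cook and Yin (2001), they fix the number of slices and take $X$ to be normal *within* each slice. Then $X$ is a finite normal mixture, and its marginal law identifies the slice means. This raises a question specific to their formulation: is the response needed at all, and how many predictors without a response are worth one complete observation? We answer it for slices with a common unknown covariance matrix, the case in which SIR is guaranteed to recover the whole central subspace.

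### 1.1. Loss functions

Let $\Sigma=\operatorname{Cov}(X)$, let $\beta$ be a basis of $\mathcal S_{Y|X}$ with $\beta'\Sigma\beta=I_d$, and let $\widehat\beta$ be an estimator of rank $d$. We use the four losses of Tan, Shi and Yu (2020).

(i) *General loss.* $L_G=\|\widehat\beta\widehat\beta'-\beta\beta'\|_{\rm F}^2$.

(ii) *Projection loss.* $L_P=\|P_{\widehat\beta}-P_\beta\|_{\rm F}^2$.

(iii) *Prediction loss.* $L_X=\min_O\|\Sigma^{1/2}(\widehat\beta-\beta O)\|_{\rm F}^2$, the minimum being over orthogonal $d\times d$ matrices.

(iv) *Correlation loss.* $L_\rho=1-d^{-1}\operatorname{Tr}[(\widehat\beta'\Sigma\widehat\beta)^{-1}\widehat\beta'\Sigma\beta\beta'\Sigma\widehat\beta]$.

### 1.2. Main contributions

Recovering a discriminant subspace without labels is the aim of invariant coordinate selection (Tyler et al. (2009), Becquart et al. (2024)), and is an instance of non-Gaussian component analysis (Blanchard et al. (2006)). Methods based on low moments are known to miss directions for special configurations of the means. Agostini, Améndola and Ranestad (2021) study moment identifiability for generic configurations.

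The closest worst-case results are recent. Do and Dao (2026, Theorem 11.7) prove that cumulants through order $2H$ reveal the span of the means of an $H$-component mixture, and that no smaller order works for all such mixtures. Bui (2026) finds the same order for identifying the mixing law and the common covariance, and derives estimation rates. The order $2H$ takes no account of the structural dimension $d$.

Under sparsity, Verzelen and Arias-Castro (2017) obtain detection rates for two components with unknown covariance. For partly labeled data from two spherical components, Ţifrea et al. (2023) study minimax rates and Azar and Nadler (2024) study computation.

Our first result is the exact order for every pair $H>d\ge1$. Write $H=td+r$ with $0\le r<d$, and put

$$q=q(H,d)=2t+\mathbf 1\{r\ge1\}+\mathbf 1\{r>t\}.\tag{1}$$

Cumulants through order $q$ always determine the central subspace, and lower orders may not. For $d=1$ this is the known value $2H$. For every $d\ge2$ it is at most $H$; see Table 1.

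TABLE 1. *The exponent $q(H,d)$*

| $d$ \ $H$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| 1 | 4 | 6 | 8 | 10 | 12 | 14 | 16 | 18 | 20 | 22 | 24 |
| 2 | | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
| 3 | | | 3 | 4 | 4 | 5 | 5 | 6 | 7 | 7 | 8 |
| 4 | | | | 3 | 4 | 4 | 4 | 5 | 5 | 6 | 6 |

Next, we prove that under all four losses the minimax rate is

$$\frac{s\log(ep/s)}{n\lambda+N\lambda^q}\wedge1 .$$

One complete observation is therefore worth about $\lambda^{1-q}$ incomplete ones. If $\lambda$ is bounded away from zero, discarding every response costs only a constant factor.

Finally, we study computation. Define

$$N_*=\frac{s^3}{\lambda^3}+\frac{s^{2t}}{\lambda^q}.\tag{2}$$

A polynomial-time estimator attains the minimax rate, with $\log p$ in place of $\log(ep/s)$, once $n\gtrsim s\log p/\lambda$ or $N\gtrsim N_*\log p$. For $s\le\sqrt p$, a low-degree lower bound matches both thresholds up to logarithmic factors. The powers of $s$ and $\lambda$ in (2) can differ because directions already found help to find the others.

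### 1.3. Organization of the paper

Section 2 expresses the central subspace through cumulants and determines the order needed. Section 3 gives the minimax lower bound. Section 4 constructs a rate-optimal estimator, and Section 5 a tractable one. Section 6 discusses limitations. The Appendix contains the proofs.

### 1.4. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\sigma_l(A)$ for the $l$th largest singular value, $P_A$ for the projection onto the columns of $A$, and $\operatorname{supp}(A)$ for its set of nonzero rows. The coordinate vectors are $e_1,\dots,e_p$. For a set $\mathcal A$ of vectors, $\operatorname{co}\mathcal A$ is the convex hull of $\mathcal A\cup(-\mathcal A)$.

The joint cumulant of $u_1'Z,\dots,u_j'Z$ is $K_j^Z(u_1,\dots,u_j)$, and $K_j^Z(\cdot,u_2,\dots,u_j)$ is the vector representing it as a function of $u_1$. The monic Hermite polynomials for $N(0,1)$ are $\mathrm{He}_i$, and $\mathsf h_\alpha$ are the orthonormal multivariate ones. We abbreviate

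$$\bar s=s\log(ep/s),\qquad \mathcal I=n\lambda+N\lambda^q.$$

Positive constants $c,C,C_0,\dots$ depend only on the fixed quantities listed in Section 3.1.

## 2. A cumulant formulation of SIR

### 2.1. SIR revisited

From now on $Y\in\{1,\dots,H\}$ is the sliced response, with

$$\mathbb P(Y=h)=\pi_h,\qquad X\mid Y=h\sim N_p(\mu_h,\Gamma).\tag{3}$$

Let $M=\operatorname{Cov}(\mu_Y)$ have rank $d$, so that $\Sigma=M+\Gamma$. The SIR directions solve $M\beta=\Sigma\beta\Lambda$ and $\beta'\Sigma\beta=I_d$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $\lambda_1\ge\dots\ge\lambda_d\ge\lambda>0$. They span $\mathcal S_{Y|X}$.

Put $\Pi=\beta'\Sigma$, $\zeta_h=\lambda^{-1/2}\beta'(\mu_h-\mathbb EX)$ and $\zeta=\zeta_Y$. Then $\Pi\beta=I_d$, $\operatorname{Cov}(\zeta)=\Lambda/\lambda$, and

$$X=\mathbb EX+\sqrt\lambda\,\Pi'\zeta+\varepsilon,$$

with $\varepsilon$ normal and independent of $Y$. Normal cumulants vanish beyond order two, so for $j\ge3$,

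$$\begin{aligned}\Sigma^{-1}\operatorname{Cov}(X,\mathbf 1\{Y=h\})&=\lambda^{1/2}\pi_h\,\beta\zeta_h,\\ \Sigma^{-1}K_j^X(\cdot,u_2,\dots,u_j)&=\lambda^{j/2}\beta\,K_j^\zeta(\cdot,\Pi u_2,\dots,\Pi u_j).\end{aligned}\tag{4}$$

The first line is ordinary SIR. The second produces vectors of $\mathcal S_{Y|X}$ without using $Y$.

### 2.2. The order needed for coverage

Call a pair $(i,j)$ *admissible* if $3\le j\le q$, $1\le i\le j$, and either $j=3$ or $i\le2t$.

**PROPOSITION 1.** *Let $\zeta\in\mathbb R^d$ take at most $H$ values and have nonsingular covariance. For every proper subspace $T\subset\mathbb R^d$, there are an admissible pair $(i,j)$ and unit vectors $v_1,\dots,v_i\in T^\perp$ and $v_{i+1},\dots,v_j\in T$ such that $K_j^\zeta(v_1,\dots,v_j)\ne0$.*

The bound on $j$ will govern the statistical rate, and the bound on $i$ the computational threshold. The next result shows that the bounds $q$ and $2t$ cannot be lowered.

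**PROPOSITION 2.** *There is a random vector $\zeta=(U,W)\in\mathbb R\times\mathbb R^{d-1}$ with at most $H$ values, mean zero and identity covariance, such that for $i\ge1$ and every polynomial $g$,*

$$\mathbb E[\mathrm{He}_i(U)g(W)]=0\qquad\text{if } i<2t\ \text{ or }\ i+\deg g<q.\tag{5}$$

**COROLLARY 1.** *Under (3), the vectors $\Sigma^{-1}K_j^X(\cdot,u_2,\dots,u_j)$ with $3\le j\le q$ span $\mathcal S_{Y|X}$. For every $H>d$, the statement becomes false if $q$ is replaced by $q-1$.*

Indeed, if the vectors $K_j^\zeta(\cdot,\Pi u_2,\dots,\Pi u_j)$ were all orthogonal to some $v\ne0$, Proposition 1 would fail for $T=v^\perp$. Conversely, (5) says that below order $q$ the moments of $(U,W)$ are those obtained when $U$ is normal and independent of $W$. Hence the cumulants of orders $3,\dots,q-1$ miss the direction of $U$.

**REMARK 1.** Third cumulants suffice for every configuration exactly when $H=d+1\ge3$. Third and fourth cumulants together suffice exactly when $H\le2d$.

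## 3. Minimax lower bound

### 3.1. Parameter space

We observe $n\ge0$ copies of $(X,Y)$ and $N\ge0$ further copies of $X$, all independent. Let $\mathcal P$ be the set of laws of these data for which (3) holds with $\operatorname{rank}M=d$ and

$$|\operatorname{supp}(\beta)|\le s,\quad \|\Sigma\|\vee\|\Sigma^{-1}\|\le m,\quad \lambda\le\lambda_d\le\lambda_1\le\kappa\lambda,\quad \min_h\pi_h\ge\pi_0 .$$

We assume $d<s\le p$ and $\kappa\lambda\le1-c_0$. The quantities $H$, $d$, $m>1$, $\kappa>1$, $c_0>0$ and $\pi_0>0$ are fixed, while $n,N,s,p,\lambda$ vary freely.

The upper bounds hold for every $\pi_0$. The lower bounds require $\pi_0\le\pi^*$, where $\pi^*>0$ depends only on $H$, so that the weights in Proposition 2 are allowed.

### 3.2. Minimax lower bound

**THEOREM 1 (Lower bound).** *Assume $\pi_0\le\pi^*$. For each $L\in\{L_G,L_P,L_X,L_\rho\}$,*

$$\inf_{\widehat\beta}\sup_{\mathbb P\in\mathcal P}\mathbb P\left\{L(\widehat\beta,\beta)\ge c\left(\frac{s\log(ep/s)}{n\lambda+N\lambda^q}\wedge1\right)\right\}\ge\frac17 .$$

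**REMARK 2.** The bound holds even if $\Sigma=I_p$ and the law of $\zeta$ are known. For $d=1$ the construction is the Gauss–Hermite mixture of Diakonikolas, Kane and Stewart (2017).

**REMARK 3.** At $N=0$ the rate has the order found by Lin et al. (2021) for normal predictors. Tan, Shi and Yu (2020) state the rate $\bar s/(n\lambda^2)$ for a larger class. Their divergence calculation passes through the inequality $2\lambda^3+\lambda\le2\sqrt2\lambda^2$, which fails for small $\lambda$. We do not use their theorems.

## 4. Natural estimator

### 4.1. Estimating vectors of the central subspace

Given a finite set $\mathcal T$ of unit vectors, its *probes* are the vectors

$$y=\sqrt n\operatorname{Cov}(X,\mathbf 1\{Y=h\})\qquad\text{and}\qquad y=\sqrt N\,K_j^X(\cdot,u_2,\dots,u_j),$$

where $h\le H$, $3\le j\le q$ and $u_2,\dots,u_j\in\mathcal T$. The *target* of a probe is $\theta=\Sigma^{-1}y$. By (4), every target is an $s$-sparse element of $\mathcal S_{Y|X}$, and $\|\theta\|\le C\sqrt{n+N}$.

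For a unit vector $u=u_1$, consider the statistics

$$\tfrac12u'(X_1-X_2)(\mathbf 1\{Y_1=h\}-\mathbf 1\{Y_2=h\}),\qquad \frac1j\operatorname{Re}\prod_{a=1}^j\Big(\sum_{b=1}^j\omega^b\,u_a'X_b\Big),$$

where $\omega$ is a primitive $j$th root of unity. They are unbiased for $\operatorname{Cov}(u'X,\mathbf 1\{Y=h\})$ and $K_j^X(u_1,\dots,u_j)$. The second is the formula of Good (1975), and holds because $\sum_b\omega^{bk}=0$ for $1\le k<j$. Both are translation invariant and have variance at most $C$.

Split the relevant sample into $\nu$ blocks and average the statistic over disjoint tuples in each block. Let $\widehat y(u)$ be the median of these averages, multiplied by $\sqrt n$ or $\sqrt N$. If the blocks would have fewer than $q$ observations, put $\widehat y(u)=0$. Then

$$\mathbb P\{|\widehat y(u)-u'y|>C\sqrt\nu\}\le e^{-\nu/8}.\tag{6}$$

This follows from Chebyshev's and Hoeffding's inequalities, and is trivial in the small-sample case, where $\|y\|\le C\sqrt\nu$. It remains true if only a fixed fraction of the sample is used.

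### 4.2. Natural estimator and upper error bound

On each set of $2s\wedge p$ coordinates, take a minimal $1/2$-net of the unit sphere, and let $\mathcal N$ be the union of these nets. Then $\log|\mathcal N|\le C\bar s$, and $2\operatorname{co}\mathcal N$ contains every $2s$-sparse unit vector. Let $\widehat\Sigma$ be the sample covariance of all $n+N$ predictors, and take $\nu=\lceil C_1\bar s\rceil$. For each probe of $\mathcal N$, compute

$$\widehat\theta\in\operatorname*{argmin}_{|\operatorname{supp}(\vartheta)|\le s}\ \max_{u\in\mathcal N}|u'\widehat\Sigma\vartheta-\widehat y(u)|.\tag{7}$$

Among these vectors, select $d$ that span a parallelepiped of largest volume, a device familiar from low-rank approximation (Goreinov and Tyrtyshnikov (2001)). Let $B$ be an orthonormal basis of their span, and set $\widehat\beta=B(B'\widehat\Sigma B)^{-1/2}$.

**THEOREM 2 (Upper bound for $\widehat\beta$).** *There are constants $C_0,C_1,C$ such that, if $n\lambda+N\lambda^q\ge C_0\bar s$, then $\widehat\beta$ satisfies*

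$$L_G\vee L_P\vee L_X\vee L_\rho\le C\,\frac{s\log(ep/s)}{n\lambda+N\lambda^q}$$

*with probability at least $1-e^{-\bar s}$, uniformly over $\mathcal P$.*

Theorems 1 and 2 determine the minimax rate, since a constant estimator has bounded loss in the remaining range. The estimator $\widehat\beta$, however, needs $s$ and a search over supports.

## 5. Refined estimator

### 5.1. Adaptive estimation in stages

Replacing $\mathcal N$ by the coordinate vectors can cost a factor $\sqrt s$ in each argument of a cumulant. That cost disappears for an argument lying in a direction already estimated, so we add directions one at a time. Such staged recovery is known from multiple index regression (Abbe, Boix-Adserà and Misiakiewicz (2023), Damian, Lee and Bruna (2025)). Here Proposition 1 bounds the cost of every stage, for every configuration of the means.

Divide each sample into $d+2$ nearly equal parts, and let $\widehat\Sigma^{(l)}$ be the sample covariance of the predictors in the $l$th parts. Take $\nu=\lceil C_1\log p\rceil$ and let $B_0$ be empty. Carry out Steps 1 and 2 for $l=1,\dots,d+1$.

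*Step 1.* Let $\mathcal T$ consist of $e_1,\dots,e_p$ and the columns of $B_{l-1}$. For each probe of $\mathcal T$, compute $\widehat y=(\widehat y(e_1),\dots,\widehat y(e_p))'$ from the $l$th parts. As in Cai and Liu (2011), solve

$$\widehat\theta\in\operatorname{argmin}\|\vartheta\|_1\qquad\text{s.t.}\qquad\|\widehat\Sigma^{(l)}\vartheta-\widehat y\|_\infty\le C_2\sqrt{\log p}.\tag{8}$$

*Step 2.* Among all vectors $\widehat\theta$ computed so far, select $l\wedge d$ of largest volume. Let $B_l$ be an orthonormal basis of their span.

*Step 3.* After the last round, return $\widetilde\beta=B_{d+1}(B_{d+1}'\widehat\Sigma^{(d+2)}B_{d+1})^{-1/2}$.

The procedure uses neither $s$ nor $\lambda$. It needs $p^{O(q)}$ linear programs and $p^{O(qd)}$ determinants.

**THEOREM 3 (Upper bound for $\widetilde\beta$).** *There are constants $C_0,C_1,C_2,C$ such that, if*

$$\frac{n\lambda}{s}+\frac{N}{N_*}\ge C_0\log p,\tag{9}$$

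*then $\widetilde\beta$ satisfies*

$$L_G\vee L_P\vee L_X\vee L_\rho\le C\,\frac{s\log p}{n\lambda+N\lambda^q}$$

*with probability at least $1-p^{-2}$, uniformly over $\mathcal P$.*

Thus about $s\log p/\lambda$ responses make all the information in the incomplete observations available in polynomial time, whatever the value of $N$.

### 5.2. A computational lower bound

We examine (9) by the low-degree method (Hopkins (2018), Kunisky, Wein and Bandeira (2022)). A related statistical query bound for one sparse non-Gaussian direction appears in Diakonikolas et al. (2022).

**THEOREM 4 (Low-degree bound).** *Assume $\pi_0\le\pi^*$ and $2d\le s\le\sqrt p$. There are a mixture $\overline{\mathbb P}$ of laws in $\mathcal P$, and a law $\mathbb Q$ from model (3) with structural dimension less than $d$, with the following property. Let $D$ be an integer with $1\le D\le s/(2d)$ and*

$$\epsilon:=D\,\frac{n\lambda}{s}+D^q\frac{N}{N_*}\le1 .$$

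*Then every polynomial $f$ of degree at most $D$ in the predictors, with coefficients depending arbitrarily on the observed responses, satisfies*

$$(\mathbb E_{\overline{\mathbb P}}f-\mathbb E_{\mathbb Q}f)^2\le C\epsilon\operatorname{Var}_{\mathbb Q}(f).$$

For $D$ a power of $\log p$, this matches (9) up to logarithmic factors. Theorem 4 concerns a test of dimension and a restricted class of statistics. It is the customary evidence for a computational barrier, and is not a proof that every polynomial-time estimator fails.

## 6. Discussion

For normal slices with a common covariance, the statistical value of the response is governed by $q(H,d)$ and its computational value by $N_*$. Both exponents come from asking how well $H$ points spanning $\mathbb R^d$ can imitate an independent normal coordinate.

Three cases remain open. If the slices are known to be exactly equiprobable, our upper bounds still hold but the exponent may be smaller. If the slice covariances differ, the counting argument behind Proposition 1 does not apply. For $s>\sqrt p$, we do not claim that (9) is sharp. Finally, the estimators here are designed to establish rates, and we have not studied their numerical performance.

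## APPENDIX: PROOFS

### A.1. Proof of Proposition 1

We count linearly independent polynomials, as in the classical lower bounds for the number of nodes of a cubature formula (Stroud (1971), Möller (1979)). The additional difficulty is that the law of the coordinates along $T$ is unspecified.

Suppose that all the cumulants in the statement vanish, and center $\zeta$. Let $a=\dim T^\perp\ge1$ and $l=d-a$. Let $U\in\mathbb R^a$ and $V\in\mathbb R^l$ collect the inner products of $\zeta$ with bases of $T^\perp$ and $T$, the first chosen so that $\operatorname{Cov}(U)=I_a$. Put

$$R=\mathbb E(VU'),\qquad W=V-RU.$$

Then $W$ is uncorrelated with $U$ and has nonsingular covariance. Let $\mathbb E_0$ denote expectation when $W$ keeps its law, $U\sim N(0,I_a)$ is independent of $W$, and $V=W+RU$.

*Moment identities.* Cumulants of orders one and two agree under $\mathbb E$ and $\mathbb E_0$. Cumulants of $(U,V)$ of admissible type vanish under both. For $3\le j\le3\vee2t$, every type $(i,j)$ is admissible, so under both expectations the $j$th cumulant of $V$ equals that of $W$. The moment–cumulant formula now gives $\mathbb Ef=\mathbb E_0f$ in two cases:

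(a) $f$ is a polynomial of degree at most $3\vee2t$;

(b) $f=U^\alpha V^\delta$ with $|\alpha|\le2t$, $|\delta|\le2t$ and $|\alpha|+|\delta|\le q$.

*Counting.* The functions of $\zeta$ form a Hilbert space $\mathcal H$ with

$$\dim\mathcal H\le H=td+r<(t+1)d.\tag{10}$$

Let $d_i$ be the dimension of the space of polynomials in $W$ of degree at most $i$, modulo almost sure equality. Thus $d_0=1$ and $d_i\ge d_1=l+1$ for $i\ge1$. By (a), polynomials in $(U,W)$ of degree at most $t$ have the same Gram matrix under $\mathbb E$ and $\mathbb E_0$. They therefore span a subspace $\mathcal H_t\subseteq\mathcal H$ with

$$\dim\mathcal H_t=\sum_{\alpha\in\mathbb N^a,\ |\alpha|\le t}d_{t-|\alpha|}.\tag{11}$$

We reach a contradiction in each of four cases.

*Case 1: $a\ge2$ and $t\ge2$.* By (11), $\dim\mathcal H_t\ge\binom{a+t}{t}+l\binom{a+t-1}{t-1}$. Counting monomials, the first binomial coefficient is at least $1+at+\binom a2\ge a(t+1)$, and the second is at least $1+a(t-1)\ge t+1$. This contradicts (10).

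*Case 2: $l=0$ and $t=1$.* By (a), all third moments of $U$ vanish. Choose $v$ with $v'u\ne0$ for every nonzero value $u$ of $U$. The bilinear form $\mathbb E[(v'U)fg]$ is nondegenerate on the functions that vanish where $U=0$. It is identically zero on the $d$-dimensional subspace of linear functions. Hence $\dim\mathcal H\ge2d$, contradicting (10).

*Case 3: $r>t$, outside Cases 1 and 2.* Here $q=2t+2$, and either $a=1$, or $t=1$ and $l\ge1$. By (b), the functions $U^\alpha$ and $U^\alpha V_k$, with $|\alpha|\le t$ and $k\le l$, have the same Gram matrix under both expectations. They are linearly independent under $\mathbb E_0$, because the conditional covariance of $V$ given $U$ is then nonsingular. Their number is $(t+1)d$ if $a=1$, and $(a+1)(l+1)\ge2d$ if $t=1$ and $l\ge1$. This contradicts (10).

*Case 4: $r\le t$, outside Cases 1 and 2.* If $t\ge2$, then $a=1$. If $t=1$, then $q=3$, every third cumulant involving $U_1$ vanishes, and (b) is contained in (a). We may then restart with $U_1$ in place of $U$, taking for $V$ the residuals of the other coordinates on $U_1$. So we may assume that $a=1$, and that $R=0$ if $t=1$.

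By (11), $\dim\mathcal H_t\ge1+td$. Hence $r\ge1$ and $q=2t+1$. By (a) and (b), we also have $\mathbb Ef=\mathbb E_0f$ when

(c) $f$ has degree $2t+1$, and its part of that degree is a sum of multiples of the products $UV_k$.

Suppose first that $d_2=d$. Then every quadratic in $W$ equals an affine function of $W$ almost surely. We claim that $U^{2t}W_k$ has the same mean under $\mathbb E$ and $\mathbb E_0$. If $R_k=0$, this is (c). Otherwise write

$$R_kU^{2t}W_k=U^{2t-1}W_kV_k-U^{2t-1}W_k^2 .$$

Apply (c) to the first term, and (a) to the second after replacing $W_k^2$ by an affine function. This proves the claim. It follows that the $(t+1)d$ functions $U^i$ and $U^iW_k$, $0\le i\le t$, have the same Gram matrix under both expectations. That matrix is nonsingular under $\mathbb E_0$, contradicting (10).

Suppose next that $d_2>d$. Then (11) gives $\dim\mathcal H_t\ge td+t\ge H$, so $r=t$ and $\mathcal H_t=\mathcal H$. The polynomial

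$$F_k=\mathrm{He}_t(U)W_k+R_k\mathrm{He}_{t+1}(U)$$

has leading part $U^tV_k$. Under $\mathbb E_0$ it is orthogonal to all polynomials of degree at most $t$. By (a) and (c) the same holds under $\mathbb E$, so $F_k=0$ almost surely. Recall that consecutive Hermite polynomials have no common zero.

If $R\ne0$, it follows that $\mathrm{He}_t(U)\ne0$ and $W\in\operatorname{span}(R)$ almost surely. This is impossible, because $W$ has nonsingular covariance in dimension $d-1\ge r=t\ge2$.

If $R=0$, choose a quadratic $g(W)$ with $\mathbb Eg^2>0$ that is orthogonal to the affine functions of $W$. Under $\mathbb E_0$, the polynomial $\mathrm{He}_{t-1}(U)g(W)$ is orthogonal to all polynomials of degree at most $t$. The same holds under $\mathbb E$, by (a) and (c) if $t\ge2$ and by (a) alone if $t=1$. Thus, almost surely,

$$\mathrm{He}_t(U)W=0\qquad\text{and}\qquad\mathrm{He}_{t-1}(U)g(W)=0 .$$

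At every support point, therefore, $W=0$ or $g(W)=0$. Then $\mathbb Eg^2=g(0)\,\mathbb Eg=0$, a contradiction. ∎

### A.2. Proof of Proposition 2

For $z\ge-1$, let $A_z$ be the symmetric tridiagonal matrix of order $t+1$ with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{t-1},\sqrt{t(1+z)}$. Let $G_z$ be its spectral measure at the first coordinate, whose $i$th moment is $(A_z^i)_{11}$. It has at most $t+1$ atoms, and at most $t$ if $z=-1$.

The infinite matrix with off-diagonal entries $\sqrt1,\sqrt2,\dots$ gives the standard normal moments in the same way. Expand $(A_z^i)_{11}$ over closed walks. There are none of odd length. Among those of length at most $2t$, only one uses the last edge. It has length $2t$ and weight $t!(1+z)$. Hence

$$\int\mathrm{He}_i\,dG_z=t!\,z\,\mathbf 1\{i=2t\},\qquad1\le i\le2t+1 .$$

Let $U$ have law $G_{z(W)}$ given $W$. Then (5) holds as soon as $\mathbb E[z(W)g(W)]=0$ for all $g$ of degree less than $q-2t$. Let $w_1,\dots,w_d$ be the vertices of a centered regular simplex in $\mathbb R^{d-1}$, scaled in each case below so that $\operatorname{Cov}(W)=I_{d-1}$.

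- If $r=0$, take $W$ uniform on the vertices and $z\equiv-1$. This uses at most $td$ points.
- If $1\le r\le t$, take the same $W$, with $z(w_1)=d-1$ and $z=-1$ at the other vertices. Then $\mathbb Ez=0$, and at most $td+1$ points are used.
- If $r>t$, let $W=0$ with probability $1/2$ and be uniform on the vertices otherwise. Take $z(0)=1$ and $z=-1$ at the vertices. Then $\mathbb Ez=0$ and $\mathbb E(zW)=0$, and at most $td+t+1$ points are used.

Since $q\ge3$, (5) gives $\mathbb EU=0$, $\mathbb EU^2=1$ and $\mathbb E(UW)=0$. ∎

### A.3. Proof of Theorem 1

We set up a family that also serves for Theorem 4. Take $\zeta$ from Proposition 2. Splitting atoms if necessary, write $\zeta=\zeta_Y$ with exactly $H$ slices. Let $\pi^*$ be the smallest slice probability that arises for any $d<H$.

For $a\in\{1,d\}$, regard $\zeta$ as $(U,W)\in\mathbb R^a\times\mathbb R^{d-a}$. Divide the coordinates of $x\in\mathbb R^p$ into a block $x_0\in\mathbb R^{d-a}$, blocks $x_1,\dots,x_a\in\mathbb R^{p'}$, and a remainder. For a unit vector $b\in\mathbb R^{p'}$, define $\beta_b$ by $\beta_b'x=(b'x_1,\dots,b'x_a,x_0)$. Let $\mathbb P_b$ be the law of the data when

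$$X\mid Y\sim N_p(\sqrt\lambda\,\beta_b\zeta,\ I_p-\lambda\beta_b\beta_b').$$

Then $\Sigma=I_p$ and $M=\lambda\beta_b\beta_b'$.

Norms and inner products of functions below refer to the standard normal measure $\gamma$. Given $\zeta$, the density of $X$ with respect to $\gamma$ is $\phi_\zeta(\beta_b'x)$, where by Mehler's formula

$$\phi_\zeta(z)=(1-\lambda)^{-d/2}\exp\Big\{\frac{2\sqrt\lambda\,\zeta'z-\lambda\|z\|^2-\lambda\|\zeta\|^2}{2(1-\lambda)}\Big\}=\sum_\alpha\lambda^{|\alpha|/2}\mathsf h_\alpha(\zeta)\mathsf h_\alpha(z).$$

It factorizes as $\phi_\zeta=\phi_U\phi_W$. Put $\psi=\mathbb E\phi_\zeta$ and $\psi_0=\mathbb E\phi_W$. Cramér's bound $|\mathsf h_i(x)|\le1.09\,e^{x^2/4}$ gives $|\mathsf h_\alpha(\zeta)|\le C$ for all $\alpha$.

Set $(i_0,j_0)=(2t,q)$ if $a=1$, and $(i_0,j_0)=(3,3)$ if $a=d\ge2$. Every term in the Hermite expansion of $\psi-\psi_0$ has total degree at least $j_0$, and degree at least $i_0$ in the first $a$ coordinates. This follows from (5) in the first case, and from the standardization of $\zeta$ in the second.

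**LEMMA 1.** *Both $\|\log(\psi/\psi_0)\|_2^2$ and $\int(\psi-\psi_0)^2/\psi_0\,d\gamma$ are at most $C\lambda^{j_0}$.*

*Proof.* Let $\lambda\le1/10$. Hypercontractivity gives $\|\mathsf h_\alpha\|_4\le3^{|\alpha|/2}$, so

$$\|\psi-\psi_0\|_4\le C\sum_{|\alpha|\ge j_0}(3\lambda)^{|\alpha|/2}\le C\lambda^{j_0/2}.$$

By Jensen's inequality, $\psi\wedge\psi_0\ge ce^{-\|z\|^2/18}$, so $\|1/(\psi\wedge\psi_0)\|_4\le C$. Since $|\log(\psi/\psi_0)|\le|\psi-\psi_0|/(\psi\wedge\psi_0)$, Hölder's inequality gives both claims.

For $\lambda>1/10$, constant bounds suffice. We have $|\log\psi|+|\log\psi_0|\le C(1+\|z\|^2)$. By the Cauchy–Schwarz inequality, $\psi^2/\psi_0\le\mathbb E(\phi_U^2\phi_W)$, whose integral is $\sum_\alpha\lambda^{|\alpha|}\mathbb E\mathsf h_\alpha(U)^2\le C$. ∎

Now take $a=1$ and $p'=p-d+1$. Let $\rho=b'\tilde b\ge0$.

(1) *Complete observations.* By the formula for normal laws, one complete observation contributes to $\mathrm{KL}(\mathbb P_b\,\|\,\mathbb P_{\tilde b})$ at most

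$$\frac{\lambda^2(1-\rho^2)+\lambda\|b-\tilde b\|^2}{2(1-\lambda)}\le C\lambda(1-\rho).$$

(2) *Incomplete observations.* Let $\mathsf S_\rho$ multiply $\mathsf h_\alpha$ by $\rho^{\alpha_1}$. Then $\int\psi(\beta_b'x)g(\beta_{\tilde b}'x)\,d\gamma=\langle\mathsf S_\rho\psi,g\rangle$ for $g\in L^2(\gamma)$. Also $\psi-\mathsf S_\rho\psi$ is orthogonal to every function of the last $d-1$ coordinates. So one incomplete observation contributes

$$\langle\psi-\mathsf S_\rho\psi,\log\psi\rangle=\langle\psi-\mathsf S_\rho\psi,\log(\psi/\psi_0)\rangle.$$

Since $1-\rho^i\le i(1-\rho)$,

$$\|\psi-\mathsf S_\rho\psi\|_2^2\le C(1-\rho)^2\sum_{|\alpha|\ge q}|\alpha|^2\lambda^{|\alpha|}\le C(1-\rho)^2\lambda^q .$$

By Lemma 1 the contribution is at most $C\lambda^q(1-\rho)$. Altogether, $\mathrm{KL}(\mathbb P_b\,\|\,\mathbb P_{\tilde b})\le C\mathcal I(1-\rho)$.

(3) *Packing.* By the Varshamov–Gilbert bound, there is a $1/2$-separated set $\mathcal V$ of $(s-d)$-sparse unit vectors in $\mathbb R^{p-d}$ with $\log|\mathcal V|\ge c\bar s$. For $v\in\mathcal V$, let $b=(\sqrt{1-\delta^2},\delta v)$, where $\delta^2=c'(\bar s/\mathcal I\wedge1)\le1/2$. The laws $\mathbb P_b$ belong to $\mathcal P$. Distinct members satisfy $0\le\rho$, $1-\rho\le2\delta^2$ and

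$$L_P(\beta_b,\beta_{\tilde b})=2(1-\rho^2)\ge\delta^2/4.$$

For small $c'$, all pairwise divergences are at most $\frac12\log|\mathcal V|$.

We use Birgé's form of Fano's lemma (Massart (2007), Corollary 2.18): among $k\ge2$ laws with pairwise divergences at most $\Delta$, the smallest probability of correct identification is at most $\{2e/(2e+1)\}\vee(\Delta/\log k)$. Hence every estimator has $L_P\ge\delta^2/16$ with probability at least $1/7$ under some $\mathbb P_b$.

(4) *Other losses.* Since $\Sigma=I_p$, we have $L_\rho=L_P/(2d)$. Multiplying on the left by $I-P_{\widehat\beta}$ shows that $L_G$ and $L_X$ are both at least $\|(I-P_{\widehat\beta})\beta\|_{\rm F}^2=L_P/2$. ∎

### A.4. Proofs of Theorems 2 and 3

Over $\mathcal P$ we have $\|\beta\|\vee\|\Pi\|\le\sqrt m$ and $\sigma_d(\beta)\ge m^{-1/2}$. The parameters $(\pi_h,\zeta_h)_{h\le H}$ lie in a compact set on which $\operatorname{Cov}(\zeta)\succeq I_d$. Subspaces of a given dimension also form a compact set. By continuity, Proposition 1 therefore holds uniformly over $\mathcal P$ and $T$ in the form

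$$|K_j^\zeta(v_1,\dots,v_j)|\ge c.\tag{12}$$

The vector $X-\mathbb EX$ is uniformly sub-Gaussian. For fixed unit vectors $u,v$ and $1\le x\le n+N$, Bernstein's inequality gives

$$|u'(\widehat\Sigma-\Sigma)v|\le C\sqrt{x/(n+N)}\tag{13}$$

with probability at least $1-e^{-x}$. By a net argument, if $x\ge\bar s$ the same holds simultaneously for all $2ds$-sparse unit vectors $u,v$. Both statements apply to each $\widehat\Sigma^{(l)}$.

**LEMMA 2 (Coverage).** *Suppose every unit vector of $\mathbb R^d$ lies in $C\,\Pi(\operatorname{co}\mathcal T)$. Then the hull $\operatorname{co}\{\theta\}$ of the targets of $\mathcal T$ contains the columns of $c\sqrt{\mathcal I}\,\beta$. For any $\mathcal T$, it contains the columns of $c\sqrt{n\lambda}\,\beta$.*

*Proof.* It is enough to bound $\max_\theta|v'\Pi\theta|$ from below for every unit $v\in\mathbb R^d$, since a symmetric convex set with support function at least $\tau$ contains the ball of radius $\tau$. As $\max_h|v'\zeta_h|\ge1$, the first line of (4) gives the bound $\pi_0\sqrt{n\lambda}$. Next apply (12) with $T=v^\perp$, so that $v_1=\pm v$. By the hypothesis and multilinearity, $|K_j^\zeta(v,\Pi u_2,\dots,\Pi u_j)|\ge c$ for some $u_2,\dots,u_j\in\mathcal T$. The second line of (4) gives the bound $c\sqrt{N\lambda^q}$. ∎

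**LEMMA 3 (Selection).** *Let each vector in a finite family $\{\widehat\theta\}$ be within $\eta$ of $\operatorname{span}(\beta)$. Suppose $\operatorname{co}\{\widehat\theta\}$ contains the columns of a $p\times l$ matrix $A$ with $\sigma_l(A)\ge\tau>0$. Let $B$ be an orthonormal basis for the span of $l$ members of largest volume. Then $\|(I-P_\beta)B\|_{\rm F}\le l^{3/2}\eta/\tau$, and $\operatorname{co}\{\widehat\theta\}$ contains the columns of $l^{-3/2}\tau B$.*

*Proof.* Let $\Theta$ be the selected matrix, and let $\mathcal L$ be the span of all but one of its columns. Choose a unit vector $x$ with $Ax\perp\mathcal L$. Then $Ax/\sqrt l$ lies in the hull, at distance at least $\tau/\sqrt l$ from $\mathcal L$. By maximality of the volume and convexity of the distance, the omitted column is at least as far from $\mathcal L$. Hence $\sigma_l(\Theta)\ge\tau/l$. Thus $B=\Theta Q$ with $\|Q\|\le l/\tau$, and both claims follow. ∎

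**LEMMA 4 (Losses).** *Let $B$ have $d$ orthonormal columns, with $\|(I-P_\beta)B\|_{\rm F}\vee\|B'(\widehat\Sigma-\Sigma)B\|\le\delta\le1/(2m)$. Then all four losses of $B(B'\widehat\Sigma B)^{-1/2}$ are at most $C\delta^2$.*

*Proof.* First, $L_P=2\|(I-P_\beta)B\|_{\rm F}^2$. The estimator is within $C\delta$ of $\bar\beta=B(B'\Sigma B)^{-1/2}$. The matrices $F=\Sigma^{1/2}\beta$ and $\bar F=\Sigma^{1/2}\bar\beta$ have orthonormal columns, and $dL_\rho=\|(I-FF')\bar F\|_{\rm F}^2\le C\delta^2$. Next, $\min_O\|\bar F-FO\|_{\rm F}^2\le2dL_\rho$, which bounds $L_X$. Finally, $L_G\le CL_X$ because the estimator and $\beta$ have bounded norm. ∎

**Proof of Theorem 2.** There are at most $e^{C\bar s}$ pairs consisting of a probe and a vector $u\in\mathcal N$. Choose $C_1$ and then $C_0$ large. With probability at least $1-e^{-\bar s}$, the error in (6) is at most $C\sqrt{\bar s}$ for all these pairs, and the uniform version of (13) holds with $x=2\bar s$.

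Since $\|\theta\|\le C\sqrt{n+N}$, the objective in (7) is then at most $C\sqrt{\bar s}$ at the target $\theta$. The error $\Delta=\widehat\theta-\theta$ is $2s$-sparse, so

$$\frac{\|\Delta\|^2}{2m}\le\Delta'\widehat\Sigma\Delta\le2\|\Delta\|\max_{u\in\mathcal N}|u'\widehat\Sigma\Delta|\le C\sqrt{\bar s}\,\|\Delta\|.$$

Every target is therefore estimated to within $\eta=C\sqrt{\bar s}$.

Any unit $v\in\mathbb R^d$ equals $\Pi(\beta v)$, and $\beta v\in2\sqrt m\operatorname{co}\mathcal N$. By Lemma 2, $\operatorname{co}\{\widehat\theta\}$ contains the columns of a matrix with $\sigma_d\ge c\sqrt{\mathcal I}-\sqrt d\,\eta$. This is at least $c\sqrt{\mathcal I}/2$ for large $C_0$. Lemma 3 gives $\|(I-P_\beta)B\|_{\rm F}^2\le C\bar s/\mathcal I$. The matrix $B$ has at most $ds$ nonzero rows and $n+N\ge\mathcal I$, so (13) and Lemma 4 complete the proof. ∎

**Proof of Theorem 3.** Put $\tau^2=n\lambda+Ns/N_*$. By (9) and (2),

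$$C_0s\log p\le\tau^2\le\mathcal I\le n+N .$$

(1) *Accuracy of the linear programs.* Condition on the earlier rounds. The probes of the current round are then fixed, and there are at most $p^C$ of them. Apply (6), and (13) with $x=C\log p$. For large $C_1$ and $C_2$, every target is feasible in (8). Apply also the uniform version of (13) with $x=Cs\log p$. These events hold in all rounds with probability at least $1-p^{-2}/2$.

Feasibility and sparsity of $\theta$ give $\|\Delta\|_1\le2\sqrt s\|\Delta\|$ for $\Delta=\widehat\theta-\theta$. Sorting the coordinates by magnitude into blocks of size $s$ writes $\Delta$ as a sum of $s$-sparse vectors whose norms total at most $3\|\Delta\|$. For large $C_0$, it follows that

$$\frac{\|\Delta\|^2}{2m}\le\Delta'\widehat\Sigma^{(l)}\Delta\le2C_2\sqrt{\log p}\,\|\Delta\|_1 .$$

Every target is therefore estimated to within $\eta=C\sqrt{s\log p}$. The ratio $\eta/\tau$ can be made as small as we wish by increasing $C_0$.

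(2) *Finding the directions.* We show by induction that after round $l\le d$, the hull $\operatorname{co}\{\widehat\theta\}$ contains the columns of a $p\times l$ matrix with $\sigma_l\ge c_l\tau$, where $c_l$ does not depend on $C_0$. If $n\lambda\ge\tau^2/2$, this follows from the last statement of Lemma 2. So assume $Ns/N_*\ge\tau^2/2$, and suppose the claim holds for some $l<d$. It is empty for $l=0$.

By Lemma 3, the hull contains the columns of $c\tau B_l$, and $\|(I-P_\beta)B_l\|\le C\eta/\tau$. Since $\|\Pi u\|\ge m^{-1/2}\|u\|$ on $\operatorname{span}(\beta)$, we obtain

$$\sigma_l(\Pi B_l)\ge c.\tag{14}$$

Apply (12) to $T=\operatorname{span}(\Pi B_l)$, and let $w=K_j^\zeta(\cdot,v_2,\dots,v_j)$. Then $\|w\|\le C$, and $w$ is at distance at least $c$ from $T$, because $v_1\in T^\perp$. Since $\Pi[B_l,\beta w]=[\Pi B_l,w]$, it follows that $\sigma_{l+1}([B_l,\beta w])\ge c$.

Each of $v_2,\dots,v_i$ lies in $\sqrt{ms}\,\Pi(\operatorname{co}\{e_1,\dots,e_p\})$, because $v=\Pi(\beta v)$ and $\|\beta v\|_1\le\sqrt{ms}$. By (14), each of $v_{i+1},\dots,v_j$ lies in $C$ times the image under $\Pi$ of the hull of the columns of $B_l$. By (4) and multilinearity, the hull of the targets of round $l+1$ therefore contains

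$$c\,(N\lambda^j/s^{i-1})^{1/2}\,\beta w .$$

Admissibility gives $s^i/\lambda^j\le N_*$, so $N\lambda^j/s^{i-1}\ge\tau^2/2$. Thus $\operatorname{co}\{\widehat\theta\}$ contains the columns of a matrix within $\eta$ of $c\tau[B_l,\beta w]$. This proves the claim for $l+1$.

(3) *The last round.* The claim for $l=d$ yields (14) for $B_d$, so Lemma 2 applies in round $d+1$. As in the proof of Theorem 2, Lemma 3 gives $\|(I-P_\beta)B_{d+1}\|_{\rm F}^2\le Cs\log p/\mathcal I$. The matrix $\widehat\Sigma^{(d+2)}$ is independent of $B_{d+1}$. Apply (13) with $x=C\log p$ to pairs of columns of $B_{d+1}$, at a cost of at most $p^{-2}/2$ in probability, and conclude by Lemma 4. ∎

### A.5. Proof of Theorem 4

Use the family of Section A.3, with the value of $a$ for which $s^{i_0}/\lambda^{j_0}$ is larger. Then $s^{i_0}/\lambda^{j_0}\ge N_*/2$. When $d=1$ there is only one choice, and this holds because $q=2t\ge4$.

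Put $s'=\lfloor s/(2d)\rfloor$ and $p'=\lfloor p/(2d)\rfloor$, so that $D\le s'$ and $s'^2\le p'$. Let $b$ have entries $s'^{-1/2}$ on a uniformly random set of $s'$ coordinates, and zeros elsewhere. Each $\mathbb P_b$ lies in $\mathcal P$. Let $\overline{\mathbb P}$ be their average. Under $\mathbb Q$, let $(Y,x_0)$ keep its law and let all other coordinates be independent standard normal. This is model (3) with structural dimension $d-a$.

The likelihood ratio $\mathcal L_b=d\mathbb P_b/d\mathbb Q$ has a factor $\phi_U(b'x_1,\dots,b'x_a)$ for each complete observation, and a factor $(\psi/\psi_0)(\beta_b'x)$ for each incomplete one. Expand it in Hermite polynomials of the standard normal coordinates. Its part of degree zero is 1. With $\rho=b'\tilde b\in[0,1]$, Hermite orthogonality gives

$$\mathbb E_{\mathbb Q}(\mathcal L_b\mathcal L_{\tilde b})=\Phi(\rho)=1+\sum_{i\ge1}\Phi_i\rho^i,\qquad\Phi_i\ge0,$$

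where $\Phi_i\rho^i$ is the inner product of the parts of degree $i$.

A complete observation contributes to $\Phi(\rho)$ the factor $\sum_\alpha(\lambda\rho)^{|\alpha|}\mathbb E\mathsf h_\alpha(U)^2\le1+C\lambda\rho$. In the factor of an incomplete observation, the powers $\rho,\dots,\rho^{i_0-1}$ are absent, and the nonconstant coefficients sum to $\int(\psi-\psi_0)^2/\psi_0\,d\gamma$. By Lemma 1,

$$\Phi(\rho)\le\exp\{C(n\lambda\rho+N\lambda^{j_0}\rho^{i_0})\}.$$

Since $i_0\le q$, at $\rho_0=D/s'$ this gives $\Phi(\rho_0)-1\le C\epsilon$.

Let $b$ and $\tilde b$ be independent, and let $J=s'\rho$ be the overlap of their supports. For $i\le D$ we have $(\rho/\rho_0)^i=(J/D)^i\le e^J$. Comparing the hypergeometric law with the binomial gives $\mathbb Ee^J\le\{1+(e-1)s'/p'\}^{s'}\le e^2$. So the part of $d\overline{\mathbb P}/d\mathbb Q$ of degrees $1,\dots,D$ has squared norm

$$\mathbb E\sum_{i=1}^D\Phi_i\rho^i\le e^2\{\Phi(\rho_0)-1\}\le C\epsilon .$$

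The difference $\mathbb E_{\overline{\mathbb P}}f-\mathbb E_{\mathbb Q}f$ is the inner product of this part with $f-\mathbb E_{\mathbb Q}f$. The Cauchy–Schwarz inequality finishes the proof. ∎
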